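# When Does Iterating Help? Sharp Thresholds for Clustering-Based Universal Outlying Sequence Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponents of the K-means tests of Bu, Zou and Veeravalli are studied when $T$ of $M$ sequences are outlying and $T/M\to\tau$. For known $T$, the iterated test is shown to attain the optimal exponent for every pair of typical and outlying distributions if and only if $\tau\le 1/(1+e)$. For a given pair, the exponent jumps at a threshold set by the capacity-achieving input of the binary-input channel that the pair defines. Its value is determined on both sides of the jump. Three iterations suffice for identically distributed outliers. For distinct outliers whose capacities differ by a factor of at most $R$, the worst case requires $(1+o(1))\log R/\log\log R$ iterations. For unknown $T$ and close distributions the transition is reversed, and the test is optimal if and only if $\tau\ge 2/5$.

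## 1 Introduction

We consider $M$ independent sequences, each made of $n$ i.i.d. samples from a finite alphabet. A minority of $T$ sequences are outlying, and the others follow a typical distribution $\pi$. A universal test has to identify the outlying sequences with no knowledge of the distributions. If the outliers follow $\mu$ and $T$ is known, the best possible error exponent is $2B(\mu,\pi)$, twice the Bhattacharyya distance. The generalized likelihood (GL) test approaches this value as $M$ grows [2], but it searches over all subsets of size $T$.

Bu, Zou and Veeravalli [1] replaced this search by K-means iterations on the empirical distributions, each taking time $O(M)$. They proved that one iteration gives a positive but suboptimal exponent, and that further iterations do not lower it as $M\to\infty$. Their experiments suggest that further iterations help. We ask how much these iterations gain, and when.

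The intuition is as follows. The first cluster center is a single empirical distribution, so a few atypical sequences can spoil it. Later centers average many sequences and hardly fluctuate. The exponent therefore depends on whether the iteration can recover from a bad start. If all outliers are mistaken for typical sequences, the center is a mixture of $\pi$ and $\mu$ with weight $T/(M-T)$ on $\mu$. Recovery requires $\pi$ to be closer than $\mu$ to this mixture in KL divergence. The weight at which the two divergences agree is the capacity-achieving input probability of the channel with rows $\pi$ and $\mu$. By a theorem of Majani and Rumsey [3], this weight exceeds $1/e$.

The closest later work is by Geiger, Koch, Mihaljević and Toller [4]. Their mean-based test attains $2B(\mu,\pi)$ when $T=o(M)$, $M/n\to\infty$ and $\log M=o(n)$. For a constant fraction of outliers, they obtain this value only for a weaker "typical" exponent, using a median-based test. They list K-means among the methods with a smaller exponent. Diao, Wang and Zhou [5] extend the tests of [1] to uncertain distributions, and their bound for known $T$ concerns one iteration.

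For known $T$, the iteration is a KL version of the concentration step of robust statistics [6] and a case of trimmed Bregman clustering [7]. For squared Euclidean distance, Yuan and Liang [8] proved geometric convergence below an outlier fraction of $1/3$. Their proof uses the triangle inequality, and we will see that the constant $1/3$ does not carry over to KL divergence. Lu and Zhou [9] showed that Lloyd's algorithm reaches the optimal exponent in Gaussian mixtures from a sufficiently good start. In our problem, bad starts are among the events that determine the exponent.

Our contributions are the following.

- For known $T$, the iteration recovers from every start, for all distributions, exactly when $M>(1+e)T$ (Theorem 1).
- Below the threshold, it reaches $\min_i2B(\mu_i,\pi)$ up to $O(1/M)$, with a bound valid for every $n$ (Theorem 2). This extends the guarantee of [4] to a constant fraction of distinct outliers and removes the condition $M/n\to\infty$. Our bound on the number of iterations is asymptotically tight (Theorem 3).
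- For identical outliers, we find the exact limiting exponent above the threshold (Theorem 4).
- For unknown $T$ and close distributions, we find the exact limiting efficiency (Theorem 5). In this regime, once $\tau>1/3$, the test that ignores $T$ beats the test that uses it.

Section 2 gives the model and Section 3 recalls the tests. Section 4 relates the iteration to channel capacity. Section 5 states the results, Section 6 evaluates them in examples, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Problem Model

Let $\mathcal Y$ be a finite alphabet. Let $S\subset\{1,\dots,M\}$ be the set of outlying sequences, with $1\le |S|=T<M/2$, and put $N=M-T$. Sequence $i$ is drawn from $p_i$, where $p_i=\mu_i\ne\pi$ for $i\in S$ and $p_i=\pi$ otherwise. These probability mass functions (pmfs) have full support. The empirical distribution of sequence $i$ is $\gamma_i$. Logarithms are natural.

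The error exponent of a test $\delta$ is
$$\alpha(\delta)=\liminf_{n\to\infty}-\frac1n\log\max_{|S|=T}\mathbb P_S(\delta\ne S).$$
The test is *exponentially consistent* if $\alpha(\delta)>0$. We write $D$ for KL divergence. The Bhattacharyya distance and the Chernoff information are
$$B(\mu,\pi)=-\log\sum_y\sqrt{\mu(y)\pi(y)},\qquad C(\mu,\pi)=\max_{0\le s\le1}-\log\sum_y\mu(y)^s\pi(y)^{1-s}.$$
The function maximized here is concave and vanishes at $s=0$ and $s=1$. Hence $C(\mu,\pi)<2B(\mu,\pi)$.

## 3 Clustering-Based Tests

We recall Algorithms 2 and 3 of [1]. Both begin with an arbitrary sequence, which we take to be sequence 1. Ties, including ties at $+\infty$, are broken uniformly at random. Our achievability results hold for every tie rule.

### 3.1 Known Number of Outlying Sequences

> **Test $\delta_2^{(\ell)}$.** Let $c_0$ be the $\gamma_i$ for which $D(\gamma_i\|\gamma_1)$ is the $\lceil M/2\rceil$-th smallest. For $t=1,\dots,\ell$:
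>
> 1. Let $U_t$ consist of the $N$ indices with the smallest $D(\gamma_i\|c_{t-1})$.
> 2. Set $c_t=\frac1N\sum_{i\in U_t}\gamma_i$.
>
> Output the complement of $U_\ell$.

The test $\delta_2$ runs until the assignment stops changing. A stopped run can be continued as a constant run, so the results below that hold for all large $\ell$ also cover $\delta_2$. The benchmark is the following.

**Proposition 1** ([2, Proposition 7 and Theorem 10]). *If $\mu_i=\mu$ for all $i$, no test has an exponent above $2B(\mu,\pi)$, even when $\mu$ and $\pi$ are known. For general $\mu_i$ and fixed $T$, the exponent of the GL test tends to $\lim_M\min_i2B(\mu_i,\pi)$ as $M\to\infty$.*

### 3.2 Unknown Number of Outlying Sequences

> **Test $\delta_3^{(\ell)}$.** Take as centers $\gamma_1$ and the $\gamma_i$ that maximizes $D(\gamma_i\|\gamma_1)$. Repeat $\ell$ times: assign each $\gamma_i$ to the center $c$ with the smaller $D(\gamma_i\|c)$, then replace each center by the mean of its cluster. Output the smaller cluster.

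Here the benchmark is $C(\mu,\pi)$. By Chernoff's theorem [10], no test has a larger exponent under both $S$ and $S\cup\{j\}$.

## 4 Reformulation in Terms of Channel Capacity

Fix $\pi$. For a full-support pmf $\nu\neq\pi$, let
$$m_s=(1-s)\pi+s\nu,\qquad g(s)=D(\nu\|m_s)-D(\pi\|m_s).$$
We have $g(0)>0>g(1)$ and
$$g'(s)=-\sum_y\frac{(\nu(y)-\pi(y))^2}{m_s(y)}<0 .$$
So $g$ has a unique zero $w=w(\nu)$. Define
$$\kappa(\nu)=D(\pi\|m_w)=D(\nu\|m_w),\qquad \kappa(\pi)=0.$$
For every pmf $c$, we have $(1-w)D(\pi\|c)+wD(\nu\|c)=\kappa(\nu)+D(m_w\|c)$. Therefore
$$\kappa(\nu)=\min_c\max\{D(\pi\|c),D(\nu\|c)\}.\tag{1}$$
This is the classical minimax formula for the capacity of the channel with rows $\pi$ and $\nu$, and $w(\nu)$ is the optimal probability of the input $\nu$. It shows that $\kappa\le\log2$. Since $D$ is jointly convex, it also shows that $\kappa$ is convex.

The next fact is known. We include a short proof.

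**Proposition 2** (Majani and Rumsey [3]). *We have $1/e<w(\nu)<1-1/e$, and $1/e$ is approached on a binary alphabet.*

*Proof.* The function $g$ is the derivative of $H(m_s)-(1-s)H(\pi)-sH(\nu)$, where $H$ is entropy. Hence $\int_0^1g(s)\,ds=0$. Also $sg'(s)$ is strictly decreasing, so $g$ is a strictly concave function of $\log s$. Since $\int_0^1\log s\,ds=-1$, Jensen's inequality gives $g(1/e)>0$. The upper bound follows by exchanging $\pi$ and $\nu$.

For $\pi=\mathrm{Bern}(b^2)$ and $\nu=\mathrm{Bern}(b)$ with $b\to0$, we have $g(s)=b(\log(1/s)-1+o(1))$ for each $s\in(0,1)$. Thus $w(\nu)\to1/e$. ∎

Suppose that all $\mu_i$ lie in a compact set $\mathcal M$ of full-support pmfs with $\pi\notin\mathcal M$. Define
$$w_{\mathcal M}=\inf\{w(\nu):\nu\in\operatorname{conv}\mathcal M,\ \nu\ne\pi\}\ge\frac1e,$$
$$\kappa_-=\inf_{\mathcal M}\kappa>0,\qquad\kappa_+=\sup_{\mathcal M}\kappa,\qquad R=\frac{\kappa_+}{\kappa_-}.$$
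Together with (1), the following inequality takes the place of the triangle inequality.

**Proposition 3.** *If $T/N\le w_{\mathcal M}$, then every set $U$ of $N$ indices satisfies*
$$D\Big(\pi\,\Big\|\,\frac1N\sum_{i\in U}p_i\Big)\le\frac1{Nw_{\mathcal M}}\sum_{i\in U\cap S}\kappa(\mu_i).\tag{2}$$

*Proof.* Let $s=|U\cap S|/N$, and let $\nu$ be the mean of the $\mu_i$ over $U\cap S$. The left side is zero if $s=0$ or $\nu=\pi$. Otherwise it equals $D(\pi\|m_s)$, which is convex in $s$ and vanishes at $s=0$. Since $s\le w(\nu)$, it is at most $s\kappa(\nu)/w(\nu)$. Now use $w(\nu)\ge w_{\mathcal M}$ and the convexity of $\kappa$. ∎

## 5 Error Exponents of the Iterated Tests

### 5.1 Known Number of Distinct Outlying Sequences

For $\eta\in(0,1)$, consider the condition
$$T/N\le(1-\eta)\,w_{\mathcal M}.\tag{3}$$
Let $L=L(\eta,R)$ be the least integer $L\ge0$ such that
$$(1-\eta^{1/L})^L\le1/R,\tag{4}$$
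where the left side is read as $1$ when $L=0$. Thus $L=0$ for identical outliers. Since $1-\eta^{1/L}\le\log(1/\eta)/L$, for fixed $\eta$ we have
$$L\le(1+o(1))\frac{\log R}{\log\log R}\qquad(R\to\infty).$$
This bound does not involve $M$ or the alphabet.

We first determine when the iteration corrects an arbitrary start.

**Theorem 1.** *Fix $M$ and $T$.*

*(a) Suppose $M>(1+e)T$, and put $\eta=1-eT/N$. For all $\pi$ and $\mu_i$, the test that runs at least $L+2$ iterations is exponentially consistent, however $c_0$ is chosen from the data.*

*(b) Suppose $M<(1+e)T$. There are binary pmfs $\pi$ and $\mu$ such that, if $c_0$ is the empirical distribution of an outlier, then with probability tending to one no iteration identifies any outlier.*

*Proof sketch.* Ignore sampling noise and put $\rho_t=D(\pi\|c_t)$. By (1), only outliers with $\kappa(\mu_i)\le\rho_t$ can enter $U_{t+1}$. Inequality (2) then gives the scalar recursion
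$$\rho_{t+1}\le\frac1{Nw_{\mathcal M}}\sum_{i\in S:\ \kappa(\mu_i)\le\rho_t}\kappa(\mu_i).$$
Each step either reduces $\rho_t$ by a large factor or removes many terms from the sum. This kind of tradeoff comes from Radzik's analysis of the discrete Newton method [11]. Appendix B gives the proof. ∎

One further iteration brings the exponent to the value in Proposition 1.

**Theorem 2.** *Fix $\pi$, $\mathcal M$ and $\eta$. There is a constant $K$ such that for all $n\ge1$, all $M\ge K$, all $T$ satisfying (3) and all $S$ of size $T$,*
$$\mathbb P_S\big(\delta_2^{(\ell)}\ne S\text{ for some }\ell\ge L+3\big)\le(2nM)^K\exp\Big\{-n\Big(\min_{i\in S}2B(\mu_i,\pi)-\frac KM\Big)\Big\}.$$
*The same bound holds for any other choice of $c_0$.*

*Proof sketch.* Outside an event of negligible probability, only a bounded number of empirical distributions are far from their sources. The recursion tolerates these exceptions. After $L+2$ steps, the center is within $O(1/M)$ of the mean of the typical sequences. Appendix C gives the proof. ∎

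In particular, the exponent $\min_i 2B(\mu_i,\pi)$ is reached whenever $T/M\to\tau<1/(1+e)$. This holds if $M\to\infty$ after $n\to\infty$. It also holds if $M=M_n\to\infty$ with $\log M_n=o(n)$.

The number of iterations cannot be reduced to first order, even with the initialization of [1].

**Theorem 3.** *Let $T/M\to\tau\in(0,1/(1+e))$, $\ell\ge1$ and $\beta>0$. There are $\pi$ and $\mathcal M$ on three letters with $R\le32(2\ell/\tau)^\ell$, and choices of $\mu_i\in\mathcal M$, such that for all large $M$ and all $t\le\ell$,*
$$\alpha(\delta_2^{(t)})\le\beta\min_i2B(\mu_i,\pi).$$
*Hence, over instances with capacity ratio at most $R$, the worst-case number of iterations needed to reach $\min_i 2B(\mu_i,\pi)$ is $(1+o(1))\log R/\log\log R$.*

*Proof sketch.* The outliers form $\ell$ groups at geometrically decreasing distances from $\pi$. Each group displaces the center enough to hide the next one. Appendix D gives the proof. ∎

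### 5.2 Known Number of Identical Outlying Sequences

Now let $\mu_i=\mu$ for all $i$. Define
$$\tau^*=\frac{w(\mu)}{1+w(\mu)}\in\Big(\frac1{1+e},\frac{e-1}{2e-1}\Big)\approx(0.269,\,0.387).$$
Put $d(q)=\min\{D(q\|\pi),D(q\|\mu)\}$. Let $E(\mu,\pi)=\min\{E_0,E_1\}$, where
$$E_0=-\log\Big(1-\min_y\min\{\pi(y),\mu(y)\}\Big),$$
$$E_1=\inf\big\{d(x)+d(q):\ D(q\|x)=D(\pi\|x),\ \ D(\mu\|q)\le D(\pi\|q)\big\}.\tag{5}$$
The infimum is over full-support pmfs $x$ and $q$.

These are the costs of two ways to spoil the initialization. In the first, sequence 1 misses a letter. In the second, $\gamma_1\approx x$, and the median rule selects a center $q$ that favors the outliers.

**Theorem 4.** *Let $T/M\to\tau\in(0,1/2)$. For every $\ell\ge3$, and also for $\delta_2$,*
$$\lim_{M\to\infty}\alpha(\delta_2^{(\ell)})=\begin{cases}2B(\mu,\pi),&\tau<\tau^*,\\ E(\mu,\pi),&\tau>\tau^*.\end{cases}$$
*Moreover, $E(\mu,\pi)\le C(\mu,\pi)<2B(\mu,\pi)$. As $\mu\to\pi$ with $\pi$ fixed,*
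$$\tau^*\to\frac13,\qquad \frac{E(\mu,\pi)}{2B(\mu,\pi)}\to\frac25 .$$

*Proof sketch.* The first case follows from Theorem 2. Above $\tau^*$, once the outliers enter $U_t$ they never leave. A good first center, on the other hand, leads to the correct answer unless the data deviate at a cost of nearly $2B$. Appendix E gives the proof. ∎

Theorem 4 and Proposition 2 give the universal threshold.

**Corollary 1.** *For $\tau\in(0,1/2)$, the limiting exponent of $\delta_2$ is optimal for all alphabets and all pairs $(\mu,\pi)$ if and only if $\tau\le1/(1+e)$.*

**Remark 1.** The jump does not come from infinite divergences or from the tie rule. The proof shows that $E_1\le C(\mu,\pi)$, and that the corresponding error occurs on an open set of full-support empirical distributions.

**Remark 2.** The threshold is a property of the test. For any $\tau<1/2$, the normalized coordinatewise median of [4] is close to $\pi$ whenever all but boundedly many $\gamma_i$ are close to their sources. With that choice of $c_0$, the achievability argument of Appendix E gives $2B(\mu,\pi)$.

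### 5.3 Unknown Number of Identical Outlying Sequences

The two-center test fails in a different way. One atypical sequence can occupy a center by itself while all the other sequences share the second center. Escape from this state is easier when there are more outliers.

**Theorem 5.** *Fix $\pi$ and $\ell\ge3$. Let $\mu\to\pi$ and $M\to\infty$, at any relative rate, with $T/M\to\tau\in(0,1/2)$. Then*
$$\frac{\alpha(\delta_3^{(\ell)})}{C(\mu,\pi)}\longrightarrow\varphi(\tau)=\begin{cases}8/9,&\tau\le1/3,\\ 5\tau^2-2\tau+1,&1/3\le\tau\le2/5,\\ 1,&\tau\ge2/5.\end{cases}$$
*The same holds for the test run to convergence.*

*Proof sketch.* After rescaling, the geometry becomes Euclidean with $\pi$ at $0$ and $\mu$ at distance $1$. The cheapest trap places $\gamma_1$ at $(1-r)/2$ and another typical sequence at $-r$, where $r=\max\{\tau,1/3\}$. Appendix F shows that no configuration does better, apart from a single sequence crossing the midpoint. ∎

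### 5.4 Typical and Outlying Distributions Forming Clusters

The third scenario of [1] lets the typical distributions differ as well. It assumes that every divergence within a class is smaller than every divergence between the classes. Under this assumption $\delta_3^{(1)}$ is exponentially consistent [1, Theorem 4]. The restriction to one iteration turns out to be necessary.

**Example 1.** On three letters, use orthonormal coordinates centered at the uniform pmf and scaled by a small factor. Divergences are then proportional to squared distances, up to an arbitrarily small relative error. Place one outlying distribution at $(0,0)$ and ten at $(-1,0)$. Place six typical distributions at each of $(0.9,\pm0.5)$.

Squared distances are at most $1$ within a class and at least $1.06$ between classes. So the assumption holds, and the first assignment is correct with probability tending to one.

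The resulting centers tend to $(-10/11,0)$ and $(0.9,0)$. Since $0.9<10/11$, the second assignment moves the outlier at the origin to the typical cluster. The centers become $(-1,0)$ and $(10.8/13,0)$, and nothing changes afterwards. All these comparisons are strict. Hence the error probability of $\delta_3^{(\ell)}$ tends to one for every $\ell\ge2$.

## 6 Numerical Examples

The values in this section are computed from the formulas above.

Let $\pi=\mathrm{Bern}(0.01)$ and $\mu=\mathrm{Bern}(0.2)$. Then $w(\mu)\approx0.410$ and $\tau^*\approx0.291$. At this fraction, the limiting exponent of $\delta_2$ falls from $2B\approx0.135$ to at most $E_0\approx0.010$. If the two pmfs are exchanged, $2B$ stays the same but the threshold moves to $0.371$.

For close distributions we have $C/2B\to1/2$. Theorems 4 and 5 then give the following values of $\alpha/2B$, as $M\to\infty$ and then $\mu\to\pi$.

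| Outlier fraction | $\delta_2$ (uses $T$) | $\delta_3$ (ignores $T$) |
|---|---|---|
| $0<\tau<1/3$ | $1$ | $4/9$ |
| $1/3<\tau<2/5$ | $2/5$ | $(5\tau^2-2\tau+1)/2$ |
| $2/5\le\tau<1/2$ | $2/5$ | $1/2$ |

In the last two rows, the test that ignores $T$ has the strictly larger exponent.

## 7 Conclusion

We have determined what the K-means iterations contribute to the tests of [1]. With a known number of outliers, they remove the whole loss of the one-step test below a threshold given by channel capacity. Above that threshold, the exponent equals the cost of a bad initialization. With an unknown number of outliers and close distributions, optimality requires a large outlier fraction. With clustered distributions, a second iteration can destroy consistency.

We have not determined the exponent at $\tau=\tau^*$, the exponent above the threshold for distinct outliers, or the exponent of $\delta_3$ for distributions that are far apart.

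# Appendix

## A Useful Lemmas

We call $\gamma=(\gamma_1,\dots,\gamma_M)$ a *configuration*, and $I(\gamma)=\sum_iD(\gamma_i\|p_i)$ its *cost*. We use Pinsker's inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$ and the following standard facts.

**Lemma 1** (method of types [10, Chapter 11]). *There are at most $(n+1)^{|\mathcal Y|}$ empirical distributions of length $n$, and under $p$ each such $q$ has probability at most $e^{-nD(q\|p)}$. For fixed $M$:*

*(a) If, under every $S$, a test is correct on all configurations of cost at most $E'$, then its exponent is at least $E'$.*

*(b) If, under some $S$, a test errs on a nonempty open set $O$ of configurations, then its exponent is at most $\inf_OI$.*

**Lemma 2.** *There is $K_1=K_1(\pi,\mathcal M)$ such that for all $\mu\in\mathcal M$ and all pmfs $q,q',c$ with $D(q\|c)\le D(q'\|c)$,*
$$D(q\|\mu)+D(q'\|\pi)\ge2B(\mu,\pi)-K_1\|c-\pi\|_1.$$

*Proof.* Let $\pi_{\min}=\min_y\pi(y)$. Suppose first that $\|c-\pi\|_1\le\pi_{\min}/2$. Then $|\log(c(y)/\pi(y))|\le2\|c-\pi\|_1/\pi_{\min}$ for every $y$, so
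$$D(q'\|\pi)\ge D(q\|\pi)-4\|c-\pi\|_1/\pi_{\min}.$$
The claim follows from $\min_q\{D(q\|\mu)+D(q\|\pi)\}=2B(\mu,\pi)$ [2, Lemma 2]. For all other $c$, the right side of the claim is negative if $K_1$ is large enough. ∎

The next lemma shows that steering the median costs nothing beyond the displacement of two sequences.

**Lemma 3.** *Let $T+2\le M/2$. Let $x\ne\pi$ and $q$ have full support and satisfy $D(q\|x)=D(\pi\|x)$. Consider a configuration with $\gamma_1=x$, $\gamma_2=q$ and $\gamma_j=\pi$ for all typical $j\ge3$. Every neighborhood of it contains a nonempty open set on which $c_0=\gamma_2$.*

*Proof.* Call $D(\cdot\|x)$ the score. It increases strictly along rays from $x$. So there are pmfs $\pi^-$ and $\pi^+$ arbitrarily close to $\pi$ with scores below and above $D(\pi\|x)>0$. Move $\gamma_2$ slightly toward $x$, so that its score stays between these two scores and differs from the scores of all other outliers.

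Among index 1 and the outliers other than 2, at most $T+1\le\lceil M/2\rceil-1$ score lower than $\gamma_2$, and at most $T\le\lfloor M/2\rfloor$ score higher. We can therefore place the remaining sequences at $\pi^-$ or $\pi^+$ so that exactly $\lceil M/2\rceil-1$ scores are lower. All comparisons with $\gamma_2$ are strict, so they persist on an open set. ∎

**Lemma 4.** *Fix $\pi$, and put $|v|^2=\sum_yv(y)^2/\pi(y)$ and $\Delta=|\mu-\pi|$. As $\Delta\to0$, uniformly over pmfs $p,q$ within $O(\Delta)$ of $\pi$,*
$$D(p\|q)=(1+O(\Delta))\,|p-q|^2/2.$$
*Consequently $w(\mu)\to1/2$, $2B(\mu,\pi)\sim\Delta^2/4$ and $C(\mu,\pi)\sim\Delta^2/8$.*

*Proof.* Taylor's formula gives
$$D(p\|q)=\int_0^1(1-s)\sum_y\frac{(p(y)-q(y))^2}{(1-s)q(y)+sp(y)}\,ds,$$
and each denominator equals $(1+O(\Delta))\pi(y)$. For the consequences, recall that $2B$ and $C$ are the minima over $q$ of the sum and of the maximum of $D(q\|\mu)$ and $D(q\|\pi)$. By Pinsker's inequality, the minimizers lie within $O(\Delta)$ of $\pi$. ∎

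## B Proof of Theorem 1

We prove a deterministic statement that also allows some sequences to be arbitrary. Given $\varepsilon>0$, call index $i$ *good* if $\|\gamma_i-p_i\|_1\le\varepsilon$, and *bad* otherwise.

**Lemma 5.** *Given $\pi$, $\mathcal M$ and $\eta$, there is $\varepsilon>0$ with the following property. Suppose that (3) holds and that at most $k\le\varepsilon N$ indices are bad. Then, whatever the set $U_1$ of size $N$, we have $|U_t\cap S|\le k$ for all $t\ge L+2$.*

*Proof.* Write $w=w_{\mathcal M}$ and $\kappa_i=\kappa(\mu_i)$. By (4), we can choose $\xi>0$ so that $3\xi<\eta\kappa_-$ and
$$\big((1-\eta)\kappa_++2\xi\big)\Big(1-\eta^{1/L}+\frac{3\xi}{\eta\kappa_-}\Big)^L<\kappa_-.\tag{6}$$
The second factor is read as $1$ when $L=0$.

For $t\ge1$, let $\bar c_t=\frac1N\sum_{i\in U_t}p_i$. Since $T/N<1-1/e$, we have $\bar c_t\ge\pi/e$ coordinatewise. Also
$$\|c_t-\bar c_t\|_1\le\varepsilon+2k/N\le3\varepsilon.$$
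The divergence $D(p\|c)$ is uniformly continuous on $\{(p,c):c\ge\pi/3\}$. We can therefore choose $\varepsilon\le\xi/(e\log2)$ so that
$$|D(\gamma_i\|c_t)-D(p_i\|\bar c_t)|\le\xi\quad\text{for all good }i.\tag{7}$$
Put $\rho_t=D(\pi\|\bar c_t)+2\xi$.

*Step 1: $U_{t+1}$ contains at most $k$ outliers with $\kappa_i>\rho_t$.* For such an outlier, (1) gives $D(\mu_i\|\bar c_t)>\rho_t$. If it is good, then by (7) it is strictly farther from $c_t$ than every good typical sequence. Its presence in $U_{t+1}$ then forces at least $N-k$ typical indices into $U_{t+1}$, which leaves at most $k$ places. If no such good outlier is present, the claim follows from the bound on bad indices.

*Step 2: the recursion.* Step 1 and (2), together with $k\log2/(Nw)\le\xi$, give
$$\rho_1\le(1-\eta)\kappa_++2\xi,\qquad\rho_{t+1}\le\frac1{Nw}\sum_{i\in S:\,\kappa_i\le\rho_t}\kappa_i+3\xi.\tag{8}$$
If $\rho_t<\kappa_-$, then $|U_{t+1}\cap S|\le k$ and $\rho_{t+1}\le3\xi<\kappa_-$. So it suffices to prove $\rho_{L+1}<\kappa_-$.

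*Step 3: solving the recursion.* For $L=0$, the claim follows from (6) and (8). Let $L\ge1$ and suppose that $\rho_{L+1}\ge\kappa_-$. Then $\rho_t\ge\kappa_-$ for all $t\le L+1$. For these $t$, (3) and (8) give $\rho_{t+1}\le(1-\eta)\rho_t+3\xi<\rho_t$. Define
$$s_t=1-\frac{|\{i\in S:\kappa_i\le\rho_t\}|}{Nw}\in[\eta,1].$$
Splitting the sum in (8) according to whether $\kappa_i\le\rho_{t+1}$ yields
$$\rho_{t+1}\le(1-s_{t+1})\rho_{t+1}+(s_{t+1}-s_t)\rho_t+3\xi.$$
Hence
$$\frac{\rho_{t+1}}{\rho_t}+\frac{s_t}{s_{t+1}}\le1+\frac{3\xi}{\eta\kappa_-}.$$
Average over $t=1,\dots,L$ and apply the AM–GM inequality to each of the two terms. Since $s_1/s_{L+1}\ge\eta$, we obtain
$$(\rho_{L+1}/\rho_1)^{1/L}+\eta^{1/L}\le1+\frac{3\xi}{\eta\kappa_-}.$$
By (6) and (8), this gives $\rho_{L+1}<\kappa_-$, a contradiction. ∎

For part (a) of Theorem 1, take $\mathcal M=\{\mu_1,\dots,\mu_M\}$. Condition (3) holds because $w_{\mathcal M}\ge1/e$. By Lemma 5 with $k=0$, an error requires a bad index. This has probability at most $M(n+1)^{|\mathcal Y|}e^{-n\varepsilon^2/2}$.

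For part (b), we have $T/N>1/e$, so Proposition 2 provides a binary pair with $w(\mu)<T/N$. Suppose that all $\gamma_i$ are sufficiently close to their sources, which happens with probability tending to one. Every outlier is then strictly closer to $c_0$ than every typical sequence, so $S\subset U_1$. Whenever $S\subset U_t$, the center $c_t$ is close to $(1-T/N)\pi+(T/N)\mu$. Since $g(T/N)<0$, it follows that $S\subset U_{t+1}$. ∎

## C Proof of Theorem 2

Take $\varepsilon$ from Lemma 5. Let $B_+=\max_{\mu\in\mathcal M}2B(\mu,\pi)$, and fix an integer $k$ with $(k+1)\varepsilon^2/2\ge B_+$. For large $M$ we have $k\le\varepsilon N$. By independence and Lemma 1, the probability that more than $k$ indices are bad is at most
$$\big(M(n+1)^{|\mathcal Y|}\big)^{k+1}e^{-nB_+}.\tag{9}$$

Suppose that at most $k$ indices are bad and that $U_{t+1}\ne S^C$ for some $t\ge L+2$. Then $D(\gamma_i\|c_t)\le D(\gamma_j\|c_t)$ for some $i\in S$ and $j\notin S$. Let $\hat\pi_j$ be the mean of the $N-1$ typical empirical distributions other than $\gamma_j$, and put $\theta=\|\hat\pi_j-\pi\|_1$.

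Lemma 5 gives $\|c_t-\hat\pi_j\|_1\le(2k+2)/N$. By Lemma 2 and Pinsker's inequality,
$$\begin{aligned}D(\gamma_i\|\mu_i)+D(\gamma_j\|\pi)+(N-1)D(\hat\pi_j\|\pi)&\ge2B(\mu_i,\pi)-\frac{K_1(2k+2)}N-K_1\theta+\frac{N-1}2\theta^2\\&\ge2B(\mu_i,\pi)-\frac{K_2}M,\end{aligned}\tag{10}$$
where $K_2$ depends only on $\pi$, $\mathcal M$ and $\eta$.

For fixed $i$ and $j$, the pmfs $\gamma_i$, $\gamma_j$ and $\hat\pi_j$ are independent empirical distributions of lengths $n$, $n$ and $(N-1)n$. By Lemma 1, the probability that the left side of (10) reaches the final bound for some pair $(i,j)$ is at most
$$M^2(nM+1)^{3|\mathcal Y|}\exp\Big\{-n\Big(\min_{i\in S}2B(\mu_i,\pi)-\frac{K_2}M\Big)\Big\}.$$
This event does not depend on $t$. Adding (9) proves the theorem. ∎

## D Proof of Theorem 3

*The distributions.* On $\{0,1,*\}$, let $P(b,z)$ give mass $z$ to $*$ and be $\mathrm{Bern}(b)$ conditionally on $\{0,1\}$. Put
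$$\theta=\frac{\tau}{2\ell},\qquad b_t=\frac{\theta^{t-1}}2\quad(1\le t\le\ell),\qquad b=\frac{b_\ell}4.$$
For $\zeta\in(0,1/4)$, let $\pi=P(b,\zeta)$, $\nu_t=P(b_t,\zeta)$ and $\mathcal M=\{\nu_1,\dots,\nu_\ell\}$. Divide $S$ into $\ell$ groups of size at least $\lfloor T/\ell\rfloor$, where group $t$ follows $\nu_t$. Let index 1 be typical and let index 2 belong to group 1.

The letter $*$ multiplies every capacity by $1-\zeta$, so $R$ can be computed from the binary pmfs. We have $D(p\|c)\ge\|\sqrt p-\sqrt c\|_2^2$. With (1) and the triangle inequality, this shows that each binary capacity is at least $(\sqrt{b_\ell}-\sqrt b)^2/4=b_\ell/16$. Hence $R\le16/b_\ell\le32(2\ell/\tau)^\ell$.

*A cheap bad start.* Let $q=P(b_1,\zeta/2)$. The difference
$$D(q\|P(b,z))-D(\pi\|P(b,z))$$
is positive at $z=\zeta$ and tends to $-\infty$ as $z\to0$. Let $x=P(b,z)$ for a zero $z\in(0,\zeta)$. The configuration $(x,q,p_3,\dots,p_M)$ costs at most $-2\log(1-\zeta)$. By Lemma 3, there are open sets arbitrarily close to it on which $c_0=\gamma_2$.

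*Slow recovery.* For any full-support center $c=P(b',z')$, the chain rule gives
$$D(\pi\|c)-D(\nu_t\|c)=(1-\zeta)\big[D(\mathrm{Bern}(b)\|\mathrm{Bern}(b'))-D(\mathrm{Bern}(b_t)\|\mathrm{Bern}(b'))\big].$$
This increases in $b'$ and is positive at $b'=b_t$. All centers stay in a compact set of full-support pmfs. So on a sufficiently close open set, the following holds: if $c_{t-1}$ has parameter $b'\ge b_t$, or if $t=1$, then each member $i\ge3$ of group $t$ is strictly closer to $c_{t-1}$ than every typical $j\ge3$.

Since $T+1\le N$, these members lie in $U_t$. For large $M$, they give $c_t$ a mass of more than $\theta b_t$ on the letter 1. Thus the parameter $b'$ of $c_t$ exceeds $b_{t+1}$ when $t<\ell$. By induction, $U_t\ne S^C$ for all $t\le\ell$.

Lemma 1(b) now gives $\alpha(\delta_2^{(t)})\le-2\log(1-\zeta)$. As $\zeta\to0$, this tends to zero while $\min_t B(\nu_t,\pi)$ tends to a positive limit. This proves the first claim.

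Finally, the largest $\ell$ with $32(2\ell/\tau)^\ell\le R$ is $(1+o(1))\log R/\log\log R$. Theorem 2 supplies the matching upper bound. ∎

## E Proof of Theorem 4

If $\tau<\tau^*$, then (3) holds for $\mathcal M=\{\mu\}$, some $\eta>0$ and all large $M$. Here $L=0$, so Theorem 2 and Proposition 1 give the limit $2B$.

*The bound $E_1\le C$.* Let $x_s\propto\pi^{1-s}\mu^s$. By continuity, $D(\mu\|x_s)=D(\pi\|x_s)$ for some $s\in(0,1)$. The pair $(x,q)=(x_s,\mu)$ is feasible in (5), and
$$d(x_s)\le(1-s)D(x_s\|\pi)+sD(x_s\|\mu)=-\log\sum_y\pi(y)^{1-s}\mu(y)^s\le C(\mu,\pi).$$

*Converse for $\tau>\tau^*$.* Put $s=\tau/(1-\tau)>w(\mu)$. Then $\mu$ is strictly closer than $\pi$ to $(1-s)\pi+s\mu$. Suppose that $M$ is large and that all $\gamma_i$ with $i\ge3$ are sufficiently close to their sources.

If $U_t$ contains all outliers $i\ge3$, then $c_t$ is close to this mixture. These outliers are then strictly closer to $c_t$ than all typical $j\ge3$. Since $T+2\le N$, they also lie in $U_{t+1}$. It therefore suffices to get them into $U_1$, and there are two ways to do so.

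First, choose $S$ and a letter $y$ such that $p_1(y)$ attains the minimum in $E_0$. Sequence 1 misses $y$ with probability $e^{-nE_0}$. Independently, with probability tending to one, all other sequences are close to their sources. Then $D(\gamma_i\|\gamma_1)=\infty$ for all $i\ne1$, and the tie rule selects an outlier as $c_0$ with probability at least $1/M$. In that case $U_1$ contains all outliers $i\ge3$. Hence $\alpha\le E_0$.

Second, let $(x,q)$ be feasible in (5). Then $x\ne\pi$, because $x=\pi$ would force $q=\pi$, which violates the second constraint. Choose $S$ so that $D(x\|p_1)=d(x)$ and $D(q\|p_2)=d(q)$. There is $\mu'$ arbitrarily close to $\mu$ with $D(\mu'\|q)<D(\pi\|q)$: take $\mu$ itself or, in the case of equality, move it slightly toward $q$.

Place the outliers $i\ge3$ at $\mu'$ and apply Lemma 3. We obtain open sets on which $U_1$ contains all these outliers. For fixed $M$, their cost can be made arbitrarily close to $d(x)+d(q)$. Lemma 1(b) gives $\alpha\le E_1$.

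*Achievability.* Let $0\le E'<E(\mu,\pi)$. Since $E'<E_0$, the compact set $Q=\{q:d(q)\le E'\}$ contains only full-support pmfs. Consider the pairs $(x,q)\in Q^2$ for which $d(x)+d(q)\le E'$ or $q=x$. There is $\beta>0$ such that all these pairs satisfy
$$|D(q\|x)-D(\pi\|x)|\le\beta\ \Longrightarrow\ D(\mu\|q)-D(\pi\|q)\ge\beta.\tag{11}$$
Otherwise, compactness would yield such a pair that is feasible in (5). This is impossible if $d(x)+d(q)\le E'<E_1$. It is also impossible if $q=x$, since the first constraint would then force $x=\pi$.

Now take any configuration of cost at most $E'$, and a small $\varepsilon>0$. All $\gamma_i$ lie in $Q$, and by Pinsker's inequality at most $k=\lfloor2E'/\varepsilon^2\rfloor$ indices are bad. For large $M$, more than half of all indices are good and typical. For small $\varepsilon$, their values $D(\gamma_j\|\gamma_1)$ lie within $\beta$ of $D(\pi\|\gamma_1)$, and so does the median value. Thus (11) applies to $(\gamma_1,c_0)$.

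It follows, again for small $\varepsilon$, that every good typical sequence is strictly closer to $c_0$ than every good outlier. As in Step 1 of Lemma 5, this gives $|U_1\cap S|\le k$.

Whenever $|U_t\cap S|\le k$, we have $\|c_t-\pi\|_1\le\varepsilon+4k/N\le2\varepsilon$. If $U_{t+1}\ne S^C$, Lemma 2 would give
$$I(\gamma)\ge2B(\mu,\pi)-2K_1\varepsilon>E',$$
where the last inequality holds for small $\varepsilon$ because $E'<2B(\mu,\pi)$. Hence $U_t=S^C$ for all $t\ge2$. By Lemma 1(a), $\alpha\ge E'$ for all large $M$.

*Close distributions.* Lemma 4 gives $\tau^*\to1/3$. The quantity $E_0$ stays bounded away from zero, while $E_1=O(\Delta^2)$. Nearly optimal pairs in (5) therefore lie within $O(\Delta)$ of $\pi$.

Rescale by $p\mapsto(p-\pi)/\Delta$, so that $\mu$ becomes a unit vector $u$. Subsequential limits of these pairs satisfy $|q-x|=|x|$ and $|q-u|\le|q|$. The triangle inequality gives
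$$1\le|q-u|+2|x|,\qquad 1\le|x|+|x-u|=|q-x|+|x-u|\le|q-u|+2|x-u|.$$
By the Cauchy–Schwarz inequality,
$$|q-u|^2+\min\{|x|,|x-u|\}^2\ge1/5.$$
Hence $E_1\ge(1-o(1))\Delta^2/10$.

For the reverse bound, take $q=\pi+\frac45(\mu-\pi)$. Choose $x$ on the segment from $\pi$ to $q$ so that the first constraint in (5) holds. In rescaled coordinates $x=(\frac25+o(1))u$, and the cost is $(1+o(1))\Delta^2/10$. Since $2B\sim\Delta^2/4$, the ratio tends to $2/5$. ∎

## F Proof of Theorem 5

Define
$$\psi(r)=r^2+\frac{(1-r)^2}4,\qquad J(a)=\min\Big\{\frac14,\ \psi\big(\max\{a,\tfrac13\}\big)\Big\}.$$
The function $\psi$ increases for $r\ge1/5$, with $\psi(1/3)=2/9$ and $\psi(2/5)=1/4$. So $J$ is nondecreasing and $4J(\tau)=\varphi(\tau)$. By Lemma 4, we must show that $\alpha\sim J(\tau)\Delta^2/2$.

Rescale by $p\mapsto(p-p_1)/\Delta$. The source of sequence 1 becomes $0$, and the other source becomes a unit vector $u$. We speak of class $0$ and class $u$. On configurations of cost $O(\Delta^2)$, Lemma 4 shows that the test compares Euclidean distances up to $o(1)$. It also shows that the cost is $(1+o(1))\Delta^2/2$ times the sum of squared displacements from the sources.

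*Converse.* Let sequences 1 and 2 be typical, and put all other sequences at their sources. We give two configurations on which the test errs.

First, take $\gamma_1=0$ and $\gamma_2=ru$ with $r$ slightly above $1/2$. The initial centers are $0$ and $u$. Sequence 2 joins the outliers and stays with them. The sum of squared displacements is arbitrarily close to $1/4$.

Second, take $r$ slightly above $\max\{\tau,1/3\}$, and take $s<r$ slightly above $(1-r)/2$. Put $\gamma_1=su$ and $\gamma_2=-ru$. Since $r+s>1-s$, the point farthest from $\gamma_1$ is $\gamma_2$. Since $s<r$, all other sequences join $\gamma_1$, and their center becomes $\tau u+o(1)$. Since $\tau<r$, the assignment does not change again, and the output is $\{2\}$. The sum $r^2+s^2$ is arbitrarily close to $\psi(\max\{\tau,1/3\})$.

Both errors persist on open neighborhoods, so Lemma 1(b) gives the upper bound.

*Achievability.* Fix $J_0<J(\tau)$. By Lemma 1(a), it suffices to show that eventually every configuration of cost at most $J_0\Delta^2/2$ is classified correctly from the third assignment on. Suppose that there is a sequence of counterexamples.

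Pass to a subsequence along which the classes of the two initial centers are constant, and along which $u$ and the first two pairs of centers converge. Let $x$ and $q$ be the limits of $\gamma_1$ and of the point farthest from it. Let $a\in\{\tau,1-\tau\}$ be the limiting fraction of class $u$. Then $J_0<J(a)\le1/4$.

The squared displacements sum to at most $J_0+o(1)$. This has two consequences.

1. Every point is within $\sqrt{J_0}+o(1)<1/2$ of its source.
2. All but $o(M)$ points are within $o(1)$ of their sources.

Say that two limiting centers *separate* if $0$ is strictly closer to one and $u$ is strictly closer to the other. In that case, by fact 2, the assignment they induce is correct for all but $o(M)$ points, and the new centers tend to $0$ and $u$. By fact 1, the next assignment and all later ones are then exactly correct. It therefore suffices to show that the initial centers separate, or that the centers after one iteration do.

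If the farthest point belongs to class $u$, then $x$ and $q$ separate by fact 1. Suppose that it belongs to class $0$. By fact 2,
$$|q-x|\ge|u-x|,\qquad\text{and hence}\qquad|q|+2|x|\ge1.\tag{12}$$
In particular the farthest point is not sequence 1, so $\sigma^2:=|x|^2+|q|^2\le J_0$.

*No point of class $u$ joins $q$.* Let $x_u$ and $q_u$ denote components along $u$. By (12),
$$\tfrac12(1+q_u)^2\le(1-x_u)^2+(x_u+q_u)^2\le|q-x|^2+|q+x|^2=2\sigma^2.$$
Therefore $|u-q|\ge1-q_u\ge2-2\sigma$. Also $|u-x|\le|q-x|\le\sqrt2\,\sigma$.

Any limit $v$ of points of class $u$ satisfies $|v-u|^2\le1/4-\sigma^2$. By the Cauchy–Schwarz inequality,
$$|v-q|-|v-x|\ge2-(2+\sqrt2)\sigma-2\sqrt{\tfrac14-\sigma^2}\ge2-\tfrac12\sqrt{10+4\sqrt2}>0.$$
So the first cluster $V$ of the farthest point consists only of points of class $0$, and it excludes sequence 1.

*The new centers separate.* The other cluster contains all of class $u$. By fact 2, its center tends to $\lambda u$ for some $\lambda\in[a,1]$. Let $z$ be the limiting center of $V$. If $|z|<a$, then $|z|<\lambda$ and $|u-z|>1-\lambda$, so the new centers separate. It remains to prove that $|z|<a$.

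If $|q|<|x|$, then $V$ contains all but $o(M)$ points of class $0$, and $z=0$.

Otherwise, (12) gives $|q|\ge1/3$ and
$$\tfrac29\le\psi(|q|)\le\sigma^2\le J_0<\psi\big(\max\{a,\tfrac13\}\big).$$
Hence $|q|<a$. Every other point of $V$ has squared norm at most $1/4-2/9+o(1)=1/36+o(1)$. Thus $|z|\le|q|<a$. This rules out the sequence of counterexamples and completes the proof. ∎
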